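# Balancing the Arms: Optimal Lower Confidence Bounds for Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower confidence bounds on risk that hold for every hypothesis of a class $\mathcal H$ in every round of pool based active learning. For the 0-1 loss, the bound of Ganti and Gray (2013) pays for the size of the class with a term of order $\sqrt{R(h)\log|\mathcal H|/t}$. We reduce this term to $\sqrt{R(h)\,\nu\log|\mathcal H|/t}$, where $\nu$ is the smallest error rate in the class. The gain holds for all hypotheses at once, for every finite class and every distribution, and $\nu$ need not be known. It comes from a query rule that balances the variances of all pairwise comparisons on every sample path. We prove that the new term is minimax optimal among adaptive procedures. We also prove that no confidence bound can attain it from label-oblivious queries, or from the queries of Ganti and Gray's algorithm. The construction extends to bounded margin losses and to classes with polynomial covering numbers.

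## 1 Introduction

A binary classification problem is specified by an unknown distribution $P$ on $\mathcal X\times\{-1,+1\}$, a hypothesis class $\mathcal H$ and a loss $L$. The quality of $h\in\mathcal H$ is its risk $R(h)=\mathbb E\,L(yh(x))$. In pool based active learning (AL), pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn i.i.d. from $P$. The learner sees every $x_i$, but must ask an oracle for each label it wants. We scale the loss so that $L(\pm h(x))\in[0,1]$.

Ganti and Gray (2013) treat hypotheses as the arms of a bandit. Their algorithm, LCB-AL, draws one pool point per round, gives each point probability at least $p_{\min}$, and maintains a lower confidence bound (LCB) for each arm. Their main result (Theorem 3 of that paper) says that for finite $\mathcal H$, with probability at least $1-\delta$, for all $h$ and $4\le t\le T$,

$$R(h)\ \ge\ \hat L_t(h)-\frac{4\sqrt{v_t(h)\beta}}{t}-\frac{2\beta}{t}\Big(1+\frac1{np_{\min}}\Big)-\sqrt{\frac{\beta}{2n}}. \tag{1}$$

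Here $\beta=\log\big(|\mathcal H|(2+T\log(T/e))/\delta\big)$, $\hat L_t$ is the importance weighted risk, and $v_t(h)$ is the sum of squared importance weighted losses, up to correction terms. For the 0-1 loss and constant $np_{\min}$, the variance term guarantees an accuracy of order $\sqrt{R(h)\log|\mathcal H|/t}$. This is what $t$ passive labels would give. We ask how much better an active learner can do when it must report on every arm.

**Contributions.** Let $\nu=\min_{h\in\mathcal H}P(\operatorname{sign}h(x)\ne y)$. We give a query rule and a bound such that, with probability at least $1-\delta$, for all $h$ and all $t\ge1$,

$$0\le R(h)-\mathrm{LCB}_t(h)\lesssim\sqrt{\frac{R(h)\,\nu\log|\mathcal H|}{t}}+\sqrt{\frac{\nu\lambda_t}{t}}+\frac{\log|\mathcal H|+\lambda_t}{t}+\text{pool error}. \tag{2}$$

Here $\lambda_t$ is of order $\log(1/\delta)+\log\log t$, and the pool error is the passive error for $n$ labeled points. Inequality (2) holds for the 0-1, ramp, sigmoid and squared losses, and Theorem 3 has a version for every bounded loss.

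Relative to (1), the complexity $\log|\mathcal H|$ in the variance term has become $\nu\log|\mathcal H|$, and the horizon $T$ is gone. No disagreement coefficient or noise condition appears. Theorem 5 shows that the two leading terms of (2) are optimal, apart from the $\log\log t$, and that reaching them requires a change of query rule. Table 1 summarizes the comparison.

| | Complexity term at risk level $r\ge\nu$ |
|---|---|
| Guarantee (1) | $\sqrt{r\log\lvert\mathcal H\rvert/t}$ |
| Any bound, with label-oblivious or LCB-AL queries | at least $\sqrt{\nu\log\lvert\mathcal H\rvert/t}$ |
| This paper | $\sqrt{r\nu\log\lvert\mathcal H\rvert/t}$ |
| Any bound, with any queries | at least $\sqrt{r\nu\log\lvert\mathcal H\rvert/t}$ |

Table 1: Worst case orders for the 0-1 loss and large $t$.

Section 2 motivates the algorithm and section 3 proves the confidence bounds. Section 4 reviews earlier work, and section 5 proves the lower bounds.

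## 2 Towards one query distribution for all arms

For $u\in\mathbb R^n$ write $\langle u\rangle=\frac1n\sum_iu(i)$. Products of vectors are coordinatewise. Put

$$a_h(i)=\tfrac12\big(L(h(x_i))+L(-h(x_i))\big),\qquad b_h(i)=\tfrac12\big(L(h(x_i))-L(-h(x_i))\big).$$

Both vectors can be computed without labels, and $|b_h(i)|\le\frac12$. The risk on the pool is $R_n(h)=\langle a_h+yb_h\rangle$. We measure distance between hypotheses by

$$\rho(h,g)=\langle(b_h-b_g)^2\rangle^{1/2}\le1 .$$

For binary hypotheses and the 0-1 loss, $\rho(h,g)^2$ is the fraction of the pool on which $h$ and $g$ disagree.

### 2.1 Which variance to reduce?

Suppose we hold a guess $\hat y\in[-1,1]^n$ of the labels, with residual $\xi=(y-\hat y)/2$. To compare $h$ with $g$ we only need to estimate $\langle f\xi\rangle$, where $f=b_h-b_g$. If point $i$ is drawn with probability $q(i)/n$, the importance weighted estimate has second moment $\langle f^2\xi^2/q\rangle$. The choice $q\propto f^2$ makes this at most $\langle f^2\rangle\langle\xi^2\rangle$, wherever the residual lies. This product is the source of the factor $R(h)\nu$ in (2). However, different pairs ask for different distributions $q$.

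### 2.2 Absence of a noise model

If the residual were spread evenly over the pool, uniform sampling would attain the product for all pairs. The pairs that suffer are those whose disagreement overlaps the residual unusually often, and we do not know in advance which these are.

Any *mixture* of pairs can be served, though. If $\psi$ is the corresponding mixture of the vectors $f^2$, take $q\propto\psi$. This is the situation of Blackwell's approachability theorem (Blackwell, 1956). It suggests keeping a weight for each pair, and raising that weight when the pair's variance runs ahead of its target.

### 2.3 Outline of VB-AL

Algorithm 1, variance balanced AL (VB-AL), keeps two sets of weights. The weights $u$ produce the guess and the weights $w$ produce the query distribution. A point may be drawn more than once, in which case its stored label is used. Thus $t$ rounds cost at most $t$ labels. The algorithm does not use $\nu$, $\delta$ or the budget. We set $\operatorname{sign}0=1$.

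**Algorithm 1** VB-AL. **Input:** the pool, the loss, a countable class $\mathcal H$ with a positive prior $\pi$, and $\gamma=np_{\min}\in(0,\frac12]$.

Set $u_0(h)=\pi(h)$ and $w_0(h,g)=\pi(h)\pi(g)$. For $t=1,2,\dots$:

1. Guess $\hat y^t(i)=\sum_hu_{t-1}(h)\operatorname{sign}h(x_i)\big/\sum_hu_{t-1}(h)$.
2. Compute $\psi_t(i)=\sum_{h,g}w_{t-1}(h,g)\,(b_h(i)-b_g(i))^2$.
3. Set $p_i^t=p_{\min}+(1-\gamma)\psi_t(i)/\sum_j\psi_t(j)$, or $p^t_i=1/n$ if $\psi_t=0$.
4. Draw $I_t\sim p^t$ and obtain $y_{I_t}$. Put $q_t=np^t_{I_t}$ and $\xi_t=(y_{I_t}-\hat y^t(I_t))/2$.
5. With $z_t(h)=\mathbf 1\{\operatorname{sign}h(x_{I_t})\ne y_{I_t}\}$, set $u_t(h)=u_{t-1}(h)\exp\big(-\gamma z_t(h)/(2q_t)\big)$.
6. Set
$$w_t(h,g)=w_{t-1}(h,g)\Big(1+\frac{\gamma^3\xi_t^2}{q_t}\Big[\frac{(b_h(I_t)-b_g(I_t))^2}{q_t}-\frac{\rho(h,g)^2}{1-\gamma}\Big]\Big).$$

## 3 Risk Estimates and Their Confidence Bounds

Our bound is valid for any procedure that meets the following condition. VB-AL is needed only to make the bound narrow.

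**Assumption 1.** *The vectors $p^t$ and $\hat y^t\in[-1,1]^n$ are determined by the unlabeled pool and the outcomes of earlier rounds. The index $I_t$ is drawn from $p^t$ with fresh randomness, and $np_i^t\ge\gamma>0$ for all $i,t$.*

Let $\mathcal F_t=\sigma(x_{1:n},y_{1:n},I_{1:t})$, and define $q_t,\xi_t$ as in step 4. For $f\in[-1,1]^n$ let $X_t(f)=f(I_t)\xi_t/q_t$. Then $|X_t(f)|\le1/\gamma$ and $\mathbb E[X_t(f)\mid\mathcal F_{t-1}]=\frac12\langle f(y-\hat y^t)\rangle$. Put

$$M_t(f)=\sum_{\tau\le t}\Big(X_\tau(f)-\tfrac12\langle f(y-\hat y^\tau)\rangle\Big),\qquad V_t(f)=\sum_{\tau\le t}X_\tau(f)^2,\qquad S_t=\sum_{\tau\le t}\frac{\xi_\tau^2}{q_\tau}.$$

Both $V_t$ and $S_t$ are observable. We estimate risk by the augmented importance weighted average (Robins et al., 1994)

$$\hat R_t(h)=\frac1t\sum_{\tau\le t}\big(\langle a_h+\hat y^\tau b_h\rangle+X_\tau(2b_h)\big).$$

Its error $e_t(h)=\hat R_t(h)-R_n(h)$ satisfies

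$$t\,e_t(h)=M_t(2b_h),\qquad t\,(e_t(h)-e_t(g))=2M_t(b_h-b_g). \tag{3}$$

Below, $C$ and $c$ are positive absolute constants, and $\lesssim$ hides such a constant.

### 3.1 Building the bound

We use two classical inequalities.

**Theorem 1** (Ville, 1939). *A nonnegative supermartingale started at $1$ ever reaches $e^{\beta}$ with probability at most $e^{-\beta}$.*

**Theorem 2** (Hoeffding, 1963). *Let $m$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. Each of the inequalities*
$$\mu\ge m-\sqrt{2m\beta/n},\qquad m\ge\mu-\sqrt{2\mu\beta/n}$$
*fails with probability at most $e^{-\beta}$. The first implies $m\le2\mu+2\beta/n$.*

This is the relative entropy form of Hoeffding's bound, combined with $\mathrm{kl}(m\|\mu)\ge(m-\mu)^2/(2\max\{m,\mu\})$.

The first lemma is an empirical Bernstein inequality of a familiar kind (Fan et al., 2015; Howard et al., 2021).

**Lemma 1.** *Under Assumption 1, let $f\in[-1,1]^n$ be $\mathcal F_0$-measurable, let $\beta>0$, and put $\beta_t=\beta+2\log(2+\log_2t)$. With probability at least $1-2e^{-\beta}$, for all $t\ge1$,*
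$$|M_t(f)|\le\tfrac32\sqrt{V_t(f)\beta_t}+2\beta_t/\gamma .$$

*Proof.* For $|v|\le k<1$, the power series gives $\log(1+v)\ge v-v^2/(2(1-k))$. Fix $s>0$, and take $\theta=1/(s+1/\gamma)$ and $k=\theta/\gamma$, so that $\theta/(1-k)=1/s$. Then
$$\exp\big(\theta X_t-\theta X_t^2/(2s)\big)\le1+\theta X_t .$$
Taking conditional expectations and using $1+v\le e^v$ shows that $\exp\big(\theta[M_t-V_t/(2s)]\big)$ is a supermartingale.

Apply Theorem 1 for each $s_j=2^j/\gamma$, $j\ge0$. Since $\sum_j\frac1{(j+1)(j+2)}=1$, with probability at least $1-e^{-\beta}$ we have, for all $t$ and $j$,
$$M_t\le\frac{V_t}{2s_j}+\Big(s_j+\frac1\gamma\Big)\big(\beta+2\log(j+2)\big).$$

Fix $t$ and let $\sigma=\sqrt{V_t/\beta_t}$. As $\beta_t\ge1$, we have $\sigma\le\sqrt t/\gamma$. If $\sigma\ge1/\gamma$, choose $j$ with $\sigma/2<s_j\le\sigma$. Then $j\le\log_2t$ and $\sigma^2/(2s_j)+s_j\le\frac32\sigma$, so $M_t\le\frac32\sigma\beta_t+\beta_t/\gamma$. If $\sigma<1/\gamma$, the choice $j=0$ gives $M_t\le\frac12\sigma\beta_t+2\beta_t/\gamma$. Repeating the argument for $-f$ completes the proof. □

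The second lemma bounds the total residual by the usual analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). Let $\mathrm{err}_n(h)$ be the fraction of the pool misclassified by $\operatorname{sign}h$.

**Lemma 2.** *Run VB-AL, and let $h\in\mathcal H$ be $\mathcal F_0$-measurable. With probability at least $1-e^{-\beta}$, for all $t$,*
$$S_t\le2t\,\mathrm{err}_n(h)+\frac{\beta+2\log(1/\pi(h))}{\gamma}.$$

*Proof.* Let $k=\gamma/(2q_t)\le\frac12$. The function $v\mapsto e^{-kv^2}$ is concave on $[-1,1]$. The numbers $v_g=(y_{I_t}-\operatorname{sign}g(x_{I_t}))/2$ satisfy $v_g^2=z_t(g)$, and their average under the weights $u_{t-1}$ is $\xi_t$. By Jensen's inequality, $\sum_gu_t(g)\le e^{-k\xi_t^2}\sum_gu_{t-1}(g)$. Hence $u_t(h)\le e^{-\gamma S_t/2}$, which reads
$$S_t\le\sum_{\tau\le t}\frac{z_\tau(h)}{q_\tau}+\frac2\gamma\log\frac1{\pi(h)} .$$
The variable $\gamma z_\tau(h)/q_\tau$ lies in $[0,1]$ and has conditional mean $\gamma\,\mathrm{err}_n(h)$. Since $e^v\le1+2v$ on $[0,1]$, the process $\exp\big(\gamma\sum_{\tau\le t}[z_\tau(h)/q_\tau-2\,\mathrm{err}_n(h)]\big)$ is a supermartingale. Theorem 1 finishes the proof. □

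The third lemma is the main step. It gives every pair the product variance of section 2.1, up to an additive term that does not grow with $t$. It holds surely.

**Lemma 3** (Variance balancing). *On every run of VB-AL, for all $t$ and all $h,g\in\mathcal H$,*
$$V_t(b_h-b_g)\le(1+8\gamma)\,\rho(h,g)^2S_t+\frac5{4\gamma^3}\log\frac1{\pi(h)\pi(g)} .$$

*Proof.* Step 6 multiplies $w_{t-1}(h,g)$ by $1+v-v'$, where
$$v=\gamma^3X_t(b_h-b_g)^2\in[0,\gamma],\qquad v'=\frac{\gamma^3\rho(h,g)^2\xi_t^2}{(1-\gamma)q_t}\in\Big[0,\frac{\gamma^2}{1-\gamma}\Big].$$
In particular $v'\le\frac12$, so the weights stay positive.

Because $\sum_{h,g}w_{t-1}(h,g)\rho(h,g)^2=\langle\psi_t\rangle$, the total weight changes in round $t$ by
$$\frac{\gamma^3\xi_t^2}{q_t}\Big(\frac{\psi_t(I_t)}{q_t}-\frac{\langle\psi_t\rangle}{1-\gamma}\Big).$$
Step 3 ensures $q_t\langle\psi_t\rangle\ge(1-\gamma)\psi_t(I_t)$, so this change is at most zero whichever point and label occur. Therefore $w_t(h,g)\le1$ always.

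Next, $1+v-v'\ge(1+v)(1-v')$, and
$$\log(1+v)\ge\frac{v}{1+v/2}\ge\frac v{1+\gamma/2},\qquad\log(1-v')\ge-\frac{v'}{1-v'}\ge-\frac{(1-\gamma)v'}{1-\gamma-\gamma^2}.$$
Summing over rounds gives
$$0\ge\log w_t(h,g)\ge\log\big(\pi(h)\pi(g)\big)+\frac{\gamma^3V_t(b_h-b_g)}{1+\gamma/2}-\frac{\gamma^3\rho(h,g)^2S_t}{1-\gamma-\gamma^2}.$$
For $\gamma\le\frac12$ we have $1+\gamma/2\le\frac54$. We also have $1+\gamma/2\le(1+8\gamma)(1-\gamma-\gamma^2)$, since this is equivalent to $9\gamma+8\gamma^2\le\frac{13}2$. Rearranging proves the lemma. □

**Definition of $\mathrm{LCB}_t(h)$.** Let $\mathcal H$ be finite and $\delta\in(0,1)$. Put
$$\lambda_t=\log\frac8\delta+2\log(2+\log_2t),\qquad\Lambda_t=\lambda_t+2\log|\mathcal H|,\qquad\Lambda_0=\log\frac{8|\mathcal H|}\delta,$$
$$W_t(h,g)=\frac{3\sqrt{V_t(b_h-b_g)\Lambda_t}+4\Lambda_t/\gamma}{t},\qquad A_t=\frac{\frac32\sqrt{S_t\lambda_t/\gamma}+2\lambda_t/\gamma}{t}.$$
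The quantity $W_t$ bounds the error of a comparison. The quantity $A_t$ bounds the error at one hypothesis, the best on the pool, and so needs no union bound over $\mathcal H$. That hypothesis is unknown, but it will lie in the nonempty set
$$\mathcal H_t=\{g:\ \hat R_t(g)\le\hat R_t(g')+W_t(g,g')\text{ for all }g'\in\mathcal H\}.$$
With $[v]_+=\max\{v,0\}$ and $\Phi(v)=\big[v-\sqrt{2v\Lambda_0/n}\,\big]_+$, define

$$U_t(h)=A_t+\max_{g\in\mathcal H_t}W_t(h,g),\qquad\mathrm{LCB}_t(h)=\Phi\big([\hat R_t(h)-U_t(h)]_+\big). \tag{4}$$

To express distances through risks we use the condition, for a constant $\kappa\ge1$,

$$\rho(h,g)^2\le\kappa\,(R_n(h)+R_n(g))\quad\text{for all }h,g\in\mathcal H. \tag{5}$$

It holds with $\kappa=1$ whenever $L(v)+L(-v)=1$, since then $|b_h(i)-b_g(i)|=|L(y_ih(x_i))-L(y_ig(x_i))|$. This covers the 0-1, ramp and sigmoid losses, and the scaled hinge loss on $[-1,1]$. It holds with $\kappa=2$ for $L(v)=(1-v)^2/4$ on $[-1,1]$, since then $b_h=-h/2$ and $(h-g)^2\le2(h-y)^2+2(g-y)^2$.

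**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, the following hold for all $h\in\mathcal H$ and all $t\ge1$. Here $\varepsilon_t=\Lambda_t/t+\Lambda_0/n$.*

*(a) $R(h)\ge\mathrm{LCB}_t(h)$.*

*(b) If the procedure is VB-AL with uniform $\pi$ and $\gamma=\frac12$, then with $D_t(h)=\max_{g\in\mathcal H_t}\rho(h,g)\le1$,*
$$R(h)-\mathrm{LCB}_t(h)\lesssim D_t(h)\sqrt{\frac{\nu\log|\mathcal H|}t}+\sqrt{\frac{\nu\lambda_t}t}+\sqrt{\frac{R(h)\Lambda_0}n}+\varepsilon_t .$$

*(c) If in addition (5) holds, then*
$$R(h)-\mathrm{LCB}_t(h)\lesssim\sqrt{\frac{\kappa R(h)\,\nu\log|\mathcal H|}t}+\sqrt{\frac{\nu\lambda_t}t}+\sqrt{\frac{R(h)\Lambda_0}n}+\kappa\varepsilon_t .$$

*Proof.* Let $h^\circ$ minimize $R_n$; it is $\mathcal F_0$-measurable. We use four events, each of which fails with probability at most $\delta/4$.

1. Apply Lemma 1 to every $b_h-b_g$ with $\beta=\log(8|\mathcal H|^2/\delta)$. By (3), $|e_t(h)-e_t(g)|\le W_t(h,g)$ for all $h,g,t$.
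2. Apply Lemma 1 to $2b_{h^\circ}$ with $\beta=\log(8/\delta)$. As $V_t(2b_{h^\circ})\le S_t/\gamma$, we get $|e_t(h^\circ)|\le A_t$ for all $t$.
3. Both inequalities of Theorem 2 hold for $m=R_n(h)$, $\mu=R(h)$ and $\beta=\Lambda_0$, for every $h$.
4. For (b) and (c) only, let $h^\dagger$ attain $\nu$. Apply Lemma 2 to $h^\dagger$ and the first inequality of Theorem 2 to $\mathrm{err}_n(h^\dagger)$, both with $\beta=\log(8/\delta)$. For all $t$ this gives
$$S_t\le4t(\nu+\beta/n)+2\beta+4\log|\mathcal H|\le4t(\nu+\varepsilon_t).$$

*Part (a).* By the first event, $\hat R_t(h^\circ)-\hat R_t(g')\le W_t(h^\circ,g')$ for every $g'$, so $h^\circ\in\mathcal H_t$. Hence
$$|e_t(h)|\le|e_t(h^\circ)|+W_t(h,h^\circ)\le U_t(h).$$
The number $v=[\hat R_t(h)-U_t(h)]_+$ therefore satisfies $R_n(h)-2U_t(h)\le v\le R_n(h)$. The function $\Phi$ is nondecreasing on $[0,\infty)$, so the third event gives $\mathrm{LCB}_t(h)\le\Phi(R_n(h))\le R(h)$.

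*Part (b).* The same bounds on $v$, with the third event, give

$$R(h)-\mathrm{LCB}_t(h)\le R(h)-R_n(h)+2U_t(h)+\sqrt{\frac{2R_n(h)\Lambda_0}n}\le2U_t(h)+4\sqrt{\frac{R(h)\Lambda_0}n}+\frac{2\Lambda_0}n. \tag{6}$$

At $\gamma=\frac12$, Lemma 3 yields $V_t(b_h-b_g)\le5\rho(h,g)^2S_t+10\Lambda_t$. Together with the fourth event,

$$W_t(h,g)\le\frac{7\rho(h,g)\sqrt{S_t\Lambda_t}+18\Lambda_t}t\le14\rho(h,g)\sqrt{\frac{\nu\Lambda_t}t}+32\varepsilon_t . \tag{7}$$

Likewise $A_t\le5\sqrt{\nu\lambda_t/t}+9\varepsilon_t$. Insert these bounds in (6), and use $\Lambda_t=\lambda_t+2\log|\mathcal H|$ and $D_t(h)\le1$.

*Part (c).* Let $g\in\mathcal H_t$. The definition of $\mathcal H_t$ and the first event give $R_n(g)-R_n(h^\circ)\le2W_t(g,h^\circ)$. By (5), $\rho(g,h^\circ)^2\le2\kappa R_n(g)$. Using (7) and $\nu\le1$,
$$R_n(g)-R_n(h^\circ)\le28\sqrt{2\kappa R_n(g)\varepsilon_t}+64\varepsilon_t\le\tfrac12R_n(g)+C\kappa\varepsilon_t .$$
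Thus $R_n(g)\lesssim R_n(h)+\kappa\varepsilon_t$ for every $h$. Apply (5) again, with $R_n(h)\le2R(h)+2\varepsilon_t$, to get $D_t(h)^2\lesssim\kappa R(h)+\kappa^2\varepsilon_t$. Substitute this in (b), and note that $\nu\log|\mathcal H|/t\le\varepsilon_t$. □

### 3.2 Infinite classes

Bound (1) requires a finite class, although LCB-AL is run on a ball of linear functions. The prior in Lemma 3 lets us treat such classes.

Say that $\mathcal H$ has *covering exponent* $d\ge1$ if, for every unlabeled pool and every $\alpha\in(0,\frac12]$, it has a subset of size at most $\alpha^{-d}$ with two properties:

- every $h$ is within $\rho$-distance $\alpha$ of some member;
- for every $h$, some member agrees with $h$ in sign on all but a fraction $\alpha$ of the pool.

A $[0,1]$-valued class of pseudo-dimension $v$ has $L_1$ packing numbers at most $e(v+1)(2e/\alpha)^v$ (Haussler, 1995). If $L$ is nonincreasing, then $b_h$ and $\operatorname{sign}h$ are monotone functions of $h$. So $d=O(v)$ whenever $\mathcal H$ has pseudo-dimension $v\ge1$. Examples are VC classes with the 0-1 loss, and bounded linear classes with the scaled logistic loss.

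Let $\mathcal N_k$ be such a subset for $\alpha_k=2^{-2^k}$, $k\ge0$, and let $h_k$ be a $\rho$-nearest member to $h$. Run VB-AL on $\bigcup_k\mathcal N_k$ with $\gamma=\frac12$, using the prior that spreads mass $2^{-k-1}$ uniformly over $\mathcal N_k$. Then $\log(1/\pi)\le2d2^k$ on $\mathcal N_k$.

In round $t$ let $J$ be the least $k$ with $\alpha_k\le d/t$. Estimate $R_n(h)$ by $\hat R_t(h_J)+\langle a_h-a_{h_J}\rangle$, and call the error $\tilde e_t(h)$.

**Theorem 4.** *Let $\mathcal H$ have covering exponent $d$, and let $g^\circ\in\mathcal H$ be $\mathcal F_0$-measurable. Put $\hat\nu_t=S_t/t$ and $\zeta_t=(d\log(2+t/d)+\lambda_t)/t$. With probability at least $1-\delta$, for all $t$ and all $h,g\in\mathcal H$, writing $\rho=\rho(h,g)$,*
$$|\tilde e_t(h)-\tilde e_t(g)|\lesssim\rho\sqrt{\frac{\hat\nu_t\,(d\log(2/\rho)+\lambda_t)}t}+\zeta_t,$$
$$|\tilde e_t(g^\circ)|\lesssim\sqrt{\frac{\hat\nu_t\lambda_t}t}+\zeta_t,\qquad\hat\nu_t\lesssim\min_{h'\in\mathcal H}\mathrm{err}_n(h')+\zeta_t .$$
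*The term containing $\rho$ is read as zero when $\rho=0$.*

*Proof.* Condition on $\mathcal F_0$. We have $|\tilde e_t(h)-e_t(h_J)|=|\langle y(b_{h_J}-b_h)\rangle|\le\alpha_J\le d/t$. Also $2^J\lesssim\log(2+t/d)$, $J\lesssim\lambda_t$ and $\hat\nu_t\le2$.

Apply Lemma 1 to each pair $h',g'$ of the countable class, with $\beta=\log\frac8{\delta\pi(h')\pi(g')}$. The total failure probability is at most $\delta/4$. By Lemma 3, for all $k$ and all $h',g'\in\mathcal N_0\cup\dots\cup\mathcal N_k$,

$$|e_t(h')-e_t(g')|\lesssim\rho(h',g')\sqrt{\frac{\hat\nu_t(d2^k+\lambda_t)}t}+\frac{d2^k+\lambda_t}t. \tag{8}$$

Given $h,g$, let $k$ be the least index below $J$ with $\alpha_k\le\rho$ and $d2^k\ge\lambda_t$, or $k=J$ if there is none. In both cases $d2^k\lesssim d\log(2/\rho)+\lambda_t$.

First apply (8) to $(h_k,g_k)$, whose distance is at most $\rho+2\alpha_k$. If $k<J$, this distance is at most $3\rho$. If $k=J$, the part $2\alpha_J$ contributes $\lesssim\alpha_J\sqrt{\zeta_t}\le\alpha_J^2+\zeta_t\lesssim\zeta_t$. So this link obeys the claimed bound.

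Next apply (8) to $(h_j,h_{j+1})$ and $(g_j,g_{j+1})$ for $k\le j<J$. These distances are at most $2\alpha_j$, and $\lambda_t\le d2^j$. The numbers $\alpha_j2^{j/2}$ shrink by a factor of at least $\sqrt2$ at each step. Hence the links sum to at most a constant times $\rho\sqrt{\hat\nu_td2^k/t}+d2^J/t$. This proves the first claim.

For every $k\ge0$, take $\beta=\log(2^{k+4}/\delta)$. Apply Lemma 1 to $2b_{g^\circ_k}$, and Lemma 2 to a member of $\mathcal N_k$ whose pool error is within $\alpha_k$ of the minimum over $\mathcal H$. The total failure probability is at most $3\delta/8$. Using these events at $k=J$ proves the other two claims. □

The first two bounds are observable. With $g^\circ$ a minimizer of $R_n$, they can replace $W_t$ and $A_t$ in the definition of $U_t$, which gives confidence bounds for all pool risks. Passing from $R_n$ to $R$ is then ordinary uniform convergence for $n$ i.i.d. points.

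## 4 Related Work

The setting, the sampling floor and the aim of choosing queries to reduce variance come from Ganti and Gray (2013). Their query rule targets the variance of the current hypothesis only. Much sharper martingale inequalities than the one behind (1) are now available. They include the confidence sequences of Howard et al. (2021), their off-policy versions (Waudby-Smith et al., 2022), and versions for weighted sampling from a finite population (Shekhar et al., 2023). These already remove the horizon from (1) and improve its constants. By Theorem 5(b) below, no improvement of the inequality alone can give (2).

Active testing designs queries for one model or a few (Sawade et al., 2012; Kossen et al., 2021). Recent methods add a predicted label as a control variate (Zrnic and Candès, 2024; Ashouritaklimi et al., 2026), and Lee and Ma (2024) learn such predictions online. This standard device underlies our estimator. With uniform queries it replaces $R(h)$ by $\nu$, but it does not produce their product. Importance sampling for several expectations at once is studied by Demange-Chryst et al. (2022) and Beh and Morio (2026), who seek densities that optimize a criterion of the variances.

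Finding one distribution that controls the variance of every policy is central to Dudík et al. (2011) and Agarwal et al. (2014). Related designs appear in AL (Huang et al., 2015; Katz-Samuels et al., 2021). We borrow that aim, but our target for each pair scales with the unknown total residual. Step 6 is the Prod update of Cesa-Bianchi et al. (2007), used as an approachability strategy.

The closest result is due to Hanneke (2025). He proved that, for every class of VC dimension $d$, the number of labels needed to find a classifier of excess error $\epsilon$ has leading term $d\nu^2/\epsilon^2$, with no disagreement coefficient. The idea of adaptively giving more queries to regions where comparisons have high variance is his. For finite classes, (7) recovers that learning rate, and we do not claim the rate as new. His guarantee concerns the classifier returned. Theorem 3 certifies the risk of every hypothesis in every round, and identifies the width $\sqrt{R(h)\nu\log|\mathcal H|/t}$ at all risk levels. We know of no earlier bound with this width.

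Our lower bounds use standard tools (Tsybakov, 2009). The hard instances adapt those used for learning by Kääriäinen (2006) and Beygelzimer et al. (2009), and the search examples of Dasgupta (2005).

## 5 Comparison with All Other Procedures

In this section hypotheses are $\pm1$-valued and the loss is the 0-1 loss. On such hypotheses it coincides with the scaled hinge and squared losses.

A *$B$-query procedure* sees the unlabeled pool, requests at most $B$ labels, and outputs a number $\ell(h)$ for each $h$. It is *oblivious* if it selects its queries before seeing any label. It has *width* $w$ on a family of distributions if, under each of them, with probability at least $1-\delta$ we have $0\le R(h)-\ell(h)\le w$ for all $h$.

### 5.1 Limits on the width

**Theorem 5.** *Let $\delta\le\frac18$, let $B,n,d,K$ be positive integers, let $r=1/K$, and let $0<\nu\le r/2$. In each of (a) and (b) there are a class, and a family of distributions with $\min_hR(h)\le\nu$ and $\max_hR(h)\le2r$, for which the following holds.*

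*(a) The class has $2^d$ members, and every $B$-query procedure has*
$$w\ge c\min\Big\{\nu,\ \sqrt{\frac{r\nu d}B}+\sqrt{\frac{\nu\log(1/\delta)}B}\Big\}.$$

*(b) The class has at most $K2^d$ members, and every oblivious $B$-query procedure has*
$$w\ge c\min\big\{\nu,\ \sqrt{\nu d/B}\big\}.$$

*(c) Separately, for every integer $M\ge\max\{16,32B/d\}$ there are a class with $M^d$ members, and a family with $\min_hR(h)=0$, on which every $B$-query procedure has $w\ge1/M$.*

*Proof.* For (a) and (b), let $x$ be uniform on $K$ groups of $d$ cells each. Let $\mathcal G_k$ consist of the $2^d$ sign patterns on the cells of group $k$, extended by $+1$ elsewhere. We use $\mathcal G_1$ for (a) and $\bigcup_k\mathcal G_k$ for (b).

Put $\eta=\nu/(2r)\le\frac14$, and let $\alpha\in(0,1]$. For $\sigma\in\{0,1\}^d$, let $P_{k,\sigma}$ give label $-1$ with probability $\eta(1+\alpha\sigma_j)$ on cell $j$ of group $k$, and label $+1$ surely outside group $k$. The constant $+1$ has risk at most $\nu$, and every hypothesis has risk at most $r+\nu\le2r$.

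Fix $k$, and suppose that under each $P_{k,\sigma}$ the expected number of labels requested in group $k$ is at most $m$. Writing $\mathrm{Ham}$ for Hamming distance,
$$\max_{h\in\mathcal G_k}|R_\sigma(h)-R_{\sigma'}(h)|=\frac{\nu\alpha}{2d}\,\mathrm{Ham}(\sigma,\sigma').$$
Let $\hat\sigma$ minimize $\max_{h\in\mathcal G_k}|\ell(h)-R_{\hat\sigma}(h)|$. The triangle inequality gives

$$\mathbb E_\sigma\mathrm{Ham}(\hat\sigma,\sigma)\le\frac{4wd}{\nu\alpha}+\delta d. \tag{9}$$

The relative entropy between the two possible label laws of a cell is at most $2\eta\alpha^2$ in either direction, because $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$. Let $N_j$ count the distinct pool points queried in cell $j$. By the chain rule and Pinsker's inequality, flipping $\sigma_j$ changes the law of the transcript by at most $\sqrt{\eta\alpha^2\,\mathbb E_\sigma N_j}$ in total variation. By Jensen's inequality, the average of this over $j$ and $\sigma$ is at most $\sqrt{\eta\alpha^2m/d}$.

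Choose $\alpha=\min\{1,\frac12\sqrt{d/(\eta m)}\}$, so that the average is at most $\frac12$. The two error probabilities of a test sum to at least one minus the total variation distance. Hence the left side of (9), averaged over $\sigma$, is at least $d/4$. As $\delta\le\frac18$,

$$w\ge\frac{\nu\alpha}{32}=\frac1{32}\min\Big\{\nu,\sqrt{\frac{r\nu d}{2m}}\Big\}. \tag{10}$$

Taking $k=1$ and $m=B$ gives the first term of (a). The queries of an oblivious procedure have the same law under all $P_{k,\sigma}$, so some group receives at most $B/K=rB$ of them in expectation. Taking that group and $m=rB$ in (10) proves (b).

For the second term of (a), add two distributions to the family. In one, the label is $-1$ with probability $\nu/2$ everywhere; in the other, with probability $\nu(1+\alpha')/2$. Take
$$\alpha'^2=\min\Big\{1,\frac{\log(1/(4\delta))}{2B\nu}\Big\}.$$
Both distributions meet the risk constraints, and the relative entropy between their transcripts is at most $B\nu\alpha'^2$. If $w<\nu\alpha'/2$, the output at the constant $+1$ distinguishes them with both errors at most $\delta$. The Bretagnolle–Huber inequality then gives $2\delta\ge\frac12e^{-B\nu\alpha'^2}\ge\sqrt\delta$, which is false for $\delta\le\frac18$. So $w\ge\nu\alpha'/2$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, part (a) follows.

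For (c), let $x$ be uniform on $d$ groups of $M$ cells. A hypothesis equals $-1$ on exactly one cell of each group. Labels are given without noise by a uniformly random hypothesis. Call a group *open* if its negative cell has not been queried and fewer than $M/2$ of its cells have been.

A query in an open group finds the negative cell with conditional probability at most $2/M$. At most $2B/M$ groups can have $M/2$ or more cells queried. So the expected number of groups that are not open at the end is at most $4B/M\le d/8$.

Let $\hat h$ minimize $\ell$. In an open group it has the correct cell with conditional probability at most $2/M\le\frac18$. It is therefore correct in at most $d/4$ groups on average. By Markov's inequality, with probability at least $\frac12$ it is wrong in at least $d/2$ groups, and then $R(\hat h)\ge1/M$. On the other hand, with probability at least $\frac78$ we have $R(\hat h)\le\ell(\hat h)+w\le w$. Hence $w\ge1/M$. □

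Suppose that $B\ge\Lambda_B/(r\nu)$, $n\ge B/\nu$ and $\delta\le1/\log B$. Then Theorem 3(c) at $t=B$ matches Theorem 5(a). In this range, the worst case optimal width for hypotheses of risk $O(r)$ is
$$\Theta\Big(\sqrt{\frac{r\nu\log|\mathcal H|+\nu\log(1/\delta)}B}\Big).$$
For $B\ge d$, part (c) with $M=\lceil32B/d\rceil$ shows that the remainder $\log|\mathcal H|/B$ cannot be reduced by more than a factor of order $\log M$.

### 5.2 Comparing LCB-AL with VB-AL

LCB-AL gives an unqueried point the score $L(|h_t(x_i)|)$. For $\pm1$-valued hypotheses this score is the same for all unqueried points, so new labels arrive in a uniformly random order. The first $B$ rounds can therefore be simulated from the labels of the first $B$ points of a random permutation of the pool. Any confidence bound computed from those rounds is thus an oblivious $B$-query procedure.

Now take $r=2\nu$ and $d\ge\log_2K$ in Theorem 5(b), with $B$ and $n$ large and $\lambda_B\le\nu d$. Every bound built on LCB-AL has width at least of order $\sqrt{\nu\log|\mathcal H|/B}$. The bound (4) built on VB-AL has width of order $\nu\sqrt{\log|\mathcal H|/B}$. At equal width, VB-AL uses fewer labels by a factor of order $1/\nu$.

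## 6 Discussion

Queries can be shared among all arms at little cost. Lemma 3 gives each comparison nearly the variance it would have if the noise were spread evenly over the pool. As a result, the complexity in the variance term of the confidence bound is multiplied by the best error rate in the class, and this is optimal.

Some gaps remain. The remainder term is determined only up to a logarithmic factor, and our lower bounds, being for a fixed budget, do not account for the $\log\log t$ in $\lambda_t$. Optimality is proved for finite classes and in the worst case, so particular classes may admit narrower bounds. For losses that violate (5), the width involves $D_t(h)$ in place of $\sqrt{R(h)}$. Finally, a direct implementation takes $O(n|\mathcal H|^2)$ operations per round. It would be useful to obtain Lemma 3 from an optimization oracle for $\mathcal H$.
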